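# A Direct Analysis of Confident Policy Iteration in Combinatorial Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with a local-access simulator is hard to analyze because value estimates are reliable only on the states that the planner has already covered. Tkachuk et al. (2023) showed that, under linear $Q_\pi$-realizability, Confident MC-LSPI remains efficient when actions can be searched only through a greedy oracle. Their proof runs a virtual algorithm alongside the real one on coupled simulators. We give a short, self-contained proof of their main theorem that needs no virtual algorithm. The planner, assumptions and rates are unchanged, and the constant in the misspecified bound drops from 64 to 30. The same proof covers their result for additive features.

## 1 INTRODUCTION

Reinforcement learning agents are often trained in simulators that can be reset to previously visited states. The *local access* model of Yin et al. (2022) formalizes this ability. Their algorithm, Confident MC-LSPI, runs policy iteration from a small core set of state-action pairs. Whenever a rollout meets a feature that the core set covers poorly, it enlarges the set and starts again.

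Testing for such features by enumeration is impractical when the action set is combinatorial, as it is for a team of cooperating agents. Tkachuk et al. (2023) replaced enumeration by a test that makes $2d$ calls to a greedy oracle, where $d$ is the feature dimension. Their main result (their Theorem 1) bounds the sub-optimality and cost of the resulting planner.

Classical bounds for approximate policy iteration require accurate values at every state, which this planner does not have. The existing proof therefore builds a second algorithm that never aborts and is given exact values wherever coverage fails. It couples the simulators of the two algorithms, argues that they construct the same core sets and coincide in the final loop, and then transfers the guarantee. The construction is redefined for each uncertainty check.

**Contributions.** We analyze the real run directly. Let $G$ be the set of covered states, and complete each policy of the run by an optimal policy outside $G$. The proof rests on two observations.

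1. A rollout aborts before it consults its policy outside $G$. It therefore evaluates a policy and its completion equally well.
2. Outside $G$, the old completion, the new completion and the optimal policy coincide. The policy improvement inequality is therefore automatic there.

A single statement, Proposition 1, takes the place of the virtual algorithm, its coupling to the real one, and the evaluation, iteration and transfer results imported by the earlier proof. Beyond linear algebra and the Bellman equations, we use only Hoeffding's inequality.

## 2 RELATED WORK

Error propagation in approximate policy iteration is classical (Bertsekas and Tsitsiklis, 1996; Munos, 2003), and the recursion in Step 3 of Appendix B is that argument applied to the completed policies. Lattimore et al. (2020) combined it with rollouts from a core set under a generative model. Yin et al. (2022) moved to local access and introduced the virtual algorithm. The two uncertainty checks below, and the norm inequalities behind them, are due to Tkachuk et al. (2023). Our bound on the core set uses the determinant argument from linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

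Closest to our argument is the work of Weisz et al. (2022), to whom the first observation above is due. They prove that a rollout estimate is accurate simultaneously for all policies that agree on the covered states. Tian et al. (2024) extend their method to constrained MDPs. As we recall, those analyses also complete a policy by an optimal or comparator policy outside the covered set, and we do not claim that device as new.

Weisz et al. obtain sharper rates, but for a different planner. It enumerates actions, modifies the greedy update and keeps a hierarchy of core sets, and its analysis maintains invariants across that hierarchy as coverage grows. For Confident MC-LSPI we need neither these invariants nor uniformity over a class of policies. Restarting freezes $G$, so each rollout call is compared with just two policies, both determined before the call begins.

## 3 PRELIMINARIES

Consider an MDP $(\mathcal S,\mathcal A,\mathbb P,r,\gamma)$ with a finite action set, rewards in $[0,1]$, discount $\gamma\in[0,1)$ and initial state $\rho$. Policies are stationary and may be randomized, and all maps are measurable. The value functions $V_\pi$ and $Q_\pi$ take values in $[0,1/(1-\gamma)]$. Fix an optimal policy $\pi^*$ and let $V^*=V_{\pi^*}$.

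Write $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$, and let $P_\pi$ be the state transition operator of $\pi$. Subtracting the Bellman equations of two policies $\pi$ and $\mu$ gives
$$V_\pi=Q_\mu(\cdot,\pi)+\gamma P_\pi(V_\pi-V_\mu).\tag{1}$$

The planner may query the simulator, with any action, at $\rho$ or at a state returned by an earlier query. It is given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ that satisfy the following conditions, with $b>0$ and $\epsilon\ge0$.

**Assumption 1 (Linear $Q_\pi$-realizability).** Every policy $\pi$ has a vector $w_\pi$ with $\|w_\pi\|_2\le b$ and $|Q_\pi(s,a)-w_\pi^\top\phi(s,a)|\le\epsilon$ for all $(s,a)$.

**Assumption 2 (Bounded features).** All feature vectors have Euclidean norm at most 1.

**Assumption 3 (Greedy oracle).** Given $w$ and $s$, an oracle returns a maximizer of $w^\top\phi(s,a)$ over $a\in\mathcal A$, using any fixed rule for ties.

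An oracle call, a feature evaluation and a draw from the initial policy $\pi_0$ each count as $\mathrm{poly}(d)$ computation. We write $\|x\|_B=\sqrt{x^\top Bx}$. We take $\epsilon$ and the target accuracy $\kappa$ to be at most $1/(1-\gamma)$, since otherwise every policy meets the guarantees below.

The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in the problem parameters, including $1/\delta$ and $1+b$. Tkachuk et al. suppress some of these logarithms in their theorem statements, but they appear in their Table 1 and their parameter settings.

## 4 EFFICIENT MC-LSPI

We recall the planner of Tkachuk et al. (2023), with their threshold $\tau=1$. For a core set $\mathcal C$ of state-action pairs, let
$$\Sigma_{\mathcal C}=\lambda I+\sum_{z\in\mathcal C}\phi(z)\phi(z)^\top .$$
A deterministic subroutine Check$(s,\mathcal C)$ returns either CERTAIN or an uncertain pair $(s,a)$.

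**Algorithm 1 (Confident MC-LSPI).** The inputs are $\rho$, a default action $\bar a$, a policy $\pi_0$ and parameters $\lambda,K,n,H$.

1. Set $\mathcal C=\{(\rho,\bar a)\}$. While Check$(\rho,\mathcal C)$ returns a pair, add it to $\mathcal C$.
2. For $k=1,\dots,K$:
   - For each $z\in\mathcal C$, call Rollout$(\pi_{k-1},z,\mathcal C)$. If it aborts with a pair, add the pair to $\mathcal C$ and restart line 2 from $k=1$. Otherwise let $q_z$ be its output.
   - Set $w_k=\Sigma_{\mathcal C}^{-1}\sum_{z\in\mathcal C}\phi(z)q_z$, and let $\pi_k$ be greedy with respect to $w_k^\top\phi$.
3. Return $\pi_{K-1}$.

**Algorithm 2 (Rollout$(\pi,z,\mathcal C)$).** Simulate $n$ independent trajectories $(s_t,a_t)_{t=0}^H$ from $(s_0,a_0)=z$. For $t\ge1$, run Check$(s_t,\mathcal C)$ before drawing $a_t\sim\pi(s_t)$. If it returns a pair, abort the whole call with that pair. If no abort occurs, output the average of the $n$ returns $\sum_{t=0}^H\gamma^tr(s_t,a_t)$.

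We call each execution of line 2 a *pass*. The core set is constant during a pass.

### 4.1 Efficient Good Set Search (EGSS)

**Algorithm 3 (Check-EGSS$(s,\mathcal C)$).** Compute the Cholesky factorization $\Sigma_{\mathcal C}^{-1}=LL^\top$. For each $v\in\{\pm e_1,\dots,\pm e_d\}$, ask the oracle for an action $a_v$ maximizing $\phi(s,a)^\top Lv$, and return $(s,a_v)$ if $(\phi(s,a_v)^\top Lv)^2>1$. If no pair is returned, return CERTAIN.

Our analysis uses one property of the check. For $\beta\ge1$, define the set of covered states
$$G(\mathcal C)=\{s:\ \|\phi(s,a)\|_{\Sigma_{\mathcal C}^{-1}}\le\beta\ \text{ for all }a\in\mathcal A\}.$$
Call a check **$\beta$-sound** if every pair $z$ it returns has $\|\phi(z)\|_{\Sigma_{\mathcal C}^{-1}}>1$, and it returns CERTAIN only at states in $G(\mathcal C)$. A pair already in $\mathcal C$ has norm at most 1, so a returned pair is always new.

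**Lemma 1.** *Check-EGSS is $\sqrt d$-sound.*

*Proof.* We have $\|\phi\|_{\Sigma_{\mathcal C}^{-1}}=\|L^\top\phi\|_2$. For a returned pair, some coordinate of $L^\top\phi$ exceeds 1 in absolute value. If the answer is CERTAIN, then $v^\top L^\top\phi(s,a)\le v^\top L^\top\phi(s,a_v)\le1$ for all $v$ and $a$. Hence all $d$ coordinates of $L^\top\phi(s,a)$ lie in $[-1,1]$. ∎

### 4.2 Theoretical Guarantees

**Theorem 1 (Sub-optimality with EGSS).** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Run Algorithm 1 with Check-EGSS and the parameters of Appendix C.*

*(i) If $\epsilon=0$, then for any $\kappa>0$, with probability at least $1-\delta$,*
$$V^*(\rho)-V_{\pi_{K-1}}(\rho)\le\kappa .$$
*The number of queries is $\tilde{\mathcal O}\big(\frac{d^4}{\kappa^2(1-\gamma)^8}\big)$.*

*(ii) If $\epsilon>0$, then with probability at least $1-\delta$,*
$$V^*(\rho)-V_{\pi_{K-1}}(\rho)\le\frac{30\,\epsilon d}{(1-\gamma)^2}\big(1+\log(1+b^2\epsilon^{-2}d^{-1})\big)^{1/2}.$$
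*The number of queries is $\tilde{\mathcal O}\big(\frac{d^2}{\epsilon^2(1-\gamma)^4}\big)$.*

*In both cases the computation is at most $\mathrm{poly}(d)$ times the query bound, with no dependence on $|\mathcal S|$ or $|\mathcal A|$.*

This is Theorem 1 of Tkachuk et al. (2023), with 30 in place of 64. Appendix A bounds the core set, Appendix B contains the main argument, and Appendix C substitutes the parameters.

## 5 ADDITIVE Q-FUNCTIONS

Suppose that $\mathcal A=\mathcal A^{(1)}\times\dots\times\mathcal A^{(m)}$ and $\phi(s,a)=\sum_{i}\phi_i(s,a^{(i)})$. Greedy actions can then be found one coordinate at a time.

The default action vector (DAV) check of Tkachuk et al. examines the actions $(a^{(i)},\bar a^{(-i)})$ that differ from $\bar a$ in at most one coordinate. It returns one with $\|\phi\|_{\Sigma_{\mathcal C}^{-1}}>1$ if there is one, and CERTAIN otherwise. Since
$$\phi(s,a)=\sum_{i=1}^m\phi\big(s,(a^{(i)},\bar a^{(-i)})\big)-(m-1)\,\phi(s,\bar a),$$
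the triangle inequality shows that this check is $(2m-1)$-sound.

**Theorem 2 (Sub-optimality with DAV).** *For additive features satisfying Assumptions 1 and 2, Theorem 1 holds for the DAV check with three changes. The query bound in (i) is $\tilde{\mathcal O}\big(\frac{m^2d^3}{\kappa^2(1-\gamma)^8}\big)$. The factor $30\,\epsilon d$ in (ii) becomes $60\,\epsilon m\sqrt d$. The factor $\mathrm{poly}(d)$ in the computation becomes $\mathrm{poly}(d,\sum_i|\mathcal A^{(i)}|)$.*

The corresponding constant in Tkachuk et al. is 128.

## 6 CONCLUSION

The guarantee for Confident MC-LSPI follows from ordinary approximate policy iteration once each iterate is completed by $\pi^*$ outside the covered states. The uncertainty check enters only through the number $\beta$, so a new check requires only a new proof of soundness. We have not treated the kernel and Politex variants.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
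- D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.
- T. Tian, L. F. Yang and C. Szepesvári. Confident natural policy gradient for local planning in $q_\pi$-realizable constrained MDPs. *NeurIPS*, 2024. arXiv:2406.18529.
- V. Tkachuk, S. A. Bakhtiari, J. Kirschner, M. Jusup, I. Bogunovic and C. Szepesvári. Efficient planning in combinatorial action spaces with applications to cooperative multi-agent reinforcement learning. *AISTATS*, 2023. arXiv:2302.04376.
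- G. Weisz, A. György, T. Kozuno and C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022. arXiv:2210.15755.
- D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić and C. Szepesvári. Efficient local planning with linear function approximation. *ALT*, 2022. arXiv:2108.05533.

## A BOUND ON CORE SET SIZE

**Lemma 2.** *Under Assumption 2 and with a $\beta$-sound check, $|\mathcal C|\le4d\,(1+\log(1+1/\lambda))$ at all times.*

*Proof.* Since $\det(\Sigma+\phi\phi^\top)=(1+\|\phi\|^2_{\Sigma^{-1}})\det\Sigma$, each insertion after the first at least doubles the determinant. With $x=|\mathcal C|/d$, the AM–GM inequality gives
$$2^{|\mathcal C|-1}\lambda^d\le\det\Sigma_{\mathcal C}\le(\operatorname{tr}\Sigma_{\mathcal C}/d)^d\le(\lambda+x)^d.$$
Both 1 and $x$ are at most $2^{1+x/2}$, because $t\le2^t$ for all $t$. Taking $d$-th roots therefore gives
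$$2^{x-1}\le1+x/\lambda\le2^{1+x/2}(1+1/\lambda).$$
Hence $x\le4+2\log_2(1+1/\lambda)\le4(1+\log(1+1/\lambda))$. ∎

Let $N$ be any deterministic upper bound on $|\mathcal C|$. Each restart enlarges $\mathcal C$, so Algorithm 1 stops after at most $N$ passes, $KN^2$ calls to Rollout and $KN^2n(H+1)$ queries.

## B POLICY ITERATION ON THE COVERED STATES

**Proposition 1.** *Let Assumptions 1 and 2 hold and let the check be $\beta$-sound. For $\theta>0$, put*
$$\omega=\theta+\frac{\gamma^{H+1}}{1-\gamma},\qquad \eta=\epsilon+\beta\sqrt{N(\epsilon+\omega)^2+\lambda b^2}.$$
*With probability at least $1-4KN^2e^{-2n\theta^2(1-\gamma)^2}$, the output of Algorithm 1 satisfies*
$$V^*(\rho)-V_{\pi_{K-1}}(\rho)\le\frac{\gamma^{K-1}}{1-\gamma}+\frac{4\eta}{(1-\gamma)^2}.$$

*Proof.* Within any pass, write $G=G(\mathcal C)$ and define the completed policies
$$\mu_k(s)=\begin{cases}\pi_k(s),&s\in G,\\ \pi^*(s),&s\notin G.\end{cases}$$
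These are stationary policies, so Assumption 1 applies to them. Also $\rho\in G$. Indeed, this holds at the end of line 1, and $G(\mathcal C)$ grows with $\mathcal C$.

**Step 1: A rollout evaluates both policies.** Condition on the history before a call Rollout$(\pi_{k-1},z,\mathcal C)$. This fixes $z$, $G$, $\pi_{k-1}$ and $\mu_{k-1}$. Let $\nu$ be either of these two policies.

The call consults its policy only at states declared CERTAIN. These lie in $G$, where $\nu=\pi_{k-1}$. Its outcome can therefore be generated as follows: draw $n$ independent full trajectories of $\nu$ from $z$, abort if one of their checked states is uncertain, and otherwise output their average return $\bar R$.

The $n$ returns lie in $[0,1/(1-\gamma)]$, and $|\mathbb E\bar R-Q_\nu(z)|\le\gamma^{H+1}/(1-\gamma)$. The inequality of Hoeffding (1963) states that an average of $n$ independent $[0,B]$-valued variables deviates from its mean by more than $\theta$ with probability at most $2e^{-2n\theta^2/B^2}$. Thus
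$$\Pr\big(\text{no abort and }|q_z-Q_\nu(z)|>\omega\big)\le\Pr\big(|\bar R-\mathbb E\bar R|>\theta\big)\le2e^{-2n\theta^2(1-\gamma)^2}.$$
Note that we have not conditioned on the call succeeding or on its pass being the last.

Take a union bound over the two choices of $\nu$ and the at most $KN^2$ calls, numbered in the order they are made. With the stated probability, every output $q_z$ of the run is within $\omega$ of both $Q_{\pi_{k-1}}(z)$ and $Q_{\mu_{k-1}}(z)$. We work on this event and consider the last pass. The rest of the proof is deterministic.

**Step 2: Regression extends the estimates to $G$.** Fix $1\le k\le K$ and $\nu\in\{\pi_{k-1},\mu_{k-1}\}$. The nonnegative quadratic
$$F(w)=\sum_{z\in\mathcal C}(w^\top\phi(z)-q_z)^2+\lambda\|w\|_2^2$$
has minimizer $w_k$ and Hessian $2\Sigma_{\mathcal C}$. Therefore
$$\|w_\nu-w_k\|_{\Sigma_{\mathcal C}}^2=F(w_\nu)-F(w_k)\le F(w_\nu)\le N(\epsilon+\omega)^2+\lambda b^2.$$
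By Cauchy–Schwarz, the definition of $G$ and Assumption 1,
$$|w_k^\top\phi(s,a)-Q_\nu(s,a)|\le\eta\qquad\text{for all }s\in G,\ a\in\mathcal A.\tag{2}$$

**Step 3: The completed policies approach optimality.** Abbreviate $V_k=V_{\mu_k}$ and $Q_k=Q_{\mu_k}$. For $1\le k\le K$ and *every* state $s$,
$$Q_{k-1}(s,\mu_k)\ge\max\{V_{k-1}(s),\ Q_{k-1}(s,\pi^*)\}-2\eta.\tag{3}$$
On $G$ this follows from (2), because $\mu_k$ is greedy for $w_k^\top\phi$ there. Outside $G$ it holds because $\mu_k$, $\mu_{k-1}$ and $\pi^*$ coincide.

Let $c=\inf_s\,(V_k(s)-V_{k-1}(s))$. By (1), $V_k\ge Q_{k-1}(\cdot,\mu_k)+\gamma c$. The first term of the maximum in (3) now gives $c\ge-2\eta+\gamma c$, that is, $c\ge-2\eta/(1-\gamma)$. The second term then gives $V_k\ge Q_{k-1}(\cdot,\pi^*)-2\eta/(1-\gamma)$. Applying (1) to $\pi^*$ and $\mu_{k-1}$, we obtain
$$V^*-V_k\le\gamma P_{\pi^*}(V^*-V_{k-1})+\frac{2\eta}{1-\gamma}.$$
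Iterating from $V^*-V_0\le1/(1-\gamma)$ yields
$$V^*-V_{\mu_{K-1}}\le\frac{\gamma^{K-1}}{1-\gamma}+\frac{2\eta}{(1-\gamma)^2}.\tag{4}$$

Finally, $\mu_{K-1}$ and $\pi_{K-1}$ agree at $\rho\in G$. By (2) with $k=K$, both $V_{\mu_{K-1}}(\rho)$ and $V_{\pi_{K-1}}(\rho)$ are within $\eta$ of $w_K^\top\phi(\rho,\pi_{K-1})$. They differ by at most $2\eta$, and adding this to (4) proves the claim. ∎

*Remark.* Take $\beta=\sqrt d$ and let $N$ be the core set bound used by Tkachuk et al. Then Proposition 1 has the same failure probability as the inequality from which they derive their parameters, and each of its error terms is no larger. So any parameter choice justified by their inequality is also justified by ours.

## C PROOFS OF THEOREMS

We prove Theorems 1 and 2 together, with $\beta=\sqrt d$ and $\beta=2m-1$ respectively. Define $\ell(t)=1+\log(1+b^2t^{-2}d^{-1})$. For a positive $\theta\in[\epsilon,1/(1-\gamma)]$ chosen below, set
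$$\lambda=\frac{\theta^2d}{b^2},\qquad N=4d\,\ell(\theta),\qquad H=\left\lceil\frac{1}{1-\gamma}\log\Big(1+\frac1{\theta(1-\gamma)}\Big)\right\rceil,$$
$$K=H+1,\qquad n=\left\lceil\frac{\log(4KN^2/\delta)}{2\theta^2(1-\gamma)^2}\right\rceil.$$

By Lemma 2, $N$ bounds the core set. The choice of $H$ gives $\gamma^H/(1-\gamma)\le\theta$. Hence $\epsilon+\omega\le3\theta$ and $\eta\le\theta+\beta\theta\sqrt{37\,d\,\ell(\theta)}$. Since $1+4(1+\sqrt{37})<30$, Proposition 1 shows that with probability at least $1-\delta$,
$$V^*(\rho)-V_{\pi_{K-1}}(\rho)\le\frac{30\,\beta\,\theta\sqrt{d\,\ell(\theta)}}{(1-\gamma)^2}.\tag{5}$$
The number of queries is always at most
$$KN^2n(H+1)=\tilde{\mathcal O}\Big(\frac{d^2}{\theta^2(1-\gamma)^4}\Big).\tag{6}$$

**Case $\epsilon>0$.** Take $\theta=\epsilon$. Then (5) and (6) give the claimed bounds.

**Case $\epsilon=0$.** Take
$$u=\frac{\kappa(1-\gamma)^2}{30\,\beta\sqrt d},\qquad\theta=\frac{u}{2\sqrt{\ell(u)}}.$$
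Then $\ell(\theta)\le\ell(u)+\log(4\ell(u))\le4\ell(u)$, so $\theta\sqrt{\ell(\theta)}\le u$ and the right side of (5) is at most $\kappa$. The bound (6) becomes $\tilde{\mathcal O}\big(\frac{\beta^2d^3}{\kappa^2(1-\gamma)^8}\big)$, as claimed.

**Computation.** Initialization makes at most $N$ checks, and each query is accompanied by at most one check and one action selection. Each of these costs $\mathrm{poly}(d)$ for EGSS and $\mathrm{poly}(d,\sum_i|\mathcal A^{(i)}|)$ for DAV. There are at most $KN$ regressions, each costing $N\,\mathrm{poly}(d)$. The total is therefore at most (6) times the stated polynomial. ∎
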